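\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[total={6.4in,8.6in]}{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Corrected GEAR: On the Best Coverage Accuracy for the Optimal Value with Auxiliary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of the best decision rule in a class measures what personalization can achieve. When the long-term outcome is recorded only in an auxiliary sample, Cai, Song and Lu (2021) estimate this value through a linear rule called GEAR and prove asymptotic normality. We determine how accurate such inference can be. With $n$ experimental units and noise near the decision boundary, the normal approximation for GEAR has error of exact order $n^{-1/6}$, however smooth the problem is. We propose a multiscale correction with the same limit law. If the value function has H\"older smoothness $s\in[2,3]$, the error after correction is at most $O(n^{-1/2})$ plus a logarithmic multiple of $n^{-\kappa(s)}$, where $\kappa(s)=s(s-1)/(2s-1)-1/2$. The procedure does not use $s$. We also prove that every root-$n$ one-sided confidence bound has worst-case coverage error of order at least $n^{-\kappa(s)}(\log n)^{-s}$. Hence the Berry--Esseen rate $n^{-1/2}$, which holds when the optimal rule is known, is attainable for $s>(3+\sqrt5)/2$ and unattainable for $s<(3+\sqrt5)/2$.
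\end{abstract}

\section{Introduction}

Personalized decision making assigns each individual a treatment according to his or her characteristics. Before such a rule is adopted in medicine, education or marketing, one wants to know the mean outcome under the optimal decision rule (ODR). The decision often rests on a lower confidence bound for this optimal value (Ponomarev and Semenova, 2024), so the bound should have the error rate that it advertises.

In many experiments the outcome of interest arrives too late to be observed. An AIDS trial, for instance, may record early CD4 counts but lose patients before the clinical endpoint. Cai, Song and Lu (2021) impute the outcome from an auxiliary sample and maximize an augmented inverse propensity weighted (AIPW) value estimator over linear rules. They call the maximizer GEAR. Their main result, Theorem 3.2 there, states that the maximized value is asymptotically normal around the optimal value.

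That theorem gives no rate, and the remainder in its proof is barely negligible. Searching for the rule inflates the estimate by about $n^{-2/3}$, against a standard error of order $n^{-1/2}$. Evaluating the rule on fresh data replaces this optimism with a regret. The question is how much of the resulting coverage error can be removed, by any method.

This paper makes three contributions. First, we expand the distribution of the studentized GEAR value and show that its lower confidence bound undercovers by an amount of order $n^{-1/6}$. Second, we construct a corrected estimator that is equivalent to the GEAR value to first order. Its normal approximation improves on $n^{-1/6}$ by a power of $n$ at every smoothness $s>2$, and reaches $O(n^{-1/2})$ once $s>(3+\sqrt5)/2\approx2.618$. Third, we prove a lower bound for all procedures. It shows that our exponent is optimal up to this threshold and that the threshold cannot be lowered.

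Inference for the optimal value has a large literature. Zhang et al.\ (2012) introduced AIPW value search. The estimated rule follows the cube-root theory of Kim and Pollard (1990); see Cheng and Yang (2024). Wu and Wang (2021), whose work is closest to ours in setting, smooth the criterion as in Horowitz (1992) and justify a bootstrap interval for the value. Chen, Chen and Gao (2025) study unrestricted rules. Non-unique optimal rules are treated by Luedtke and van der Laan (2016), Shi, Lu and Song (2020) and Whitehouse et al.\ (2025), and for restricted classes by Whitehouse, Brunskill and Syrgkanis (2026). These papers establish limit laws, several of them under weaker conditions on the optimum than ours. Huang and Sanda (2022) and Huang (2026) study second-order effects on the accuracy of a fitted linear classifier. We know of no earlier procedure with an $n^{-1/2}$ Berry--Esseen bound for the optimal value of a linear rule without a model for the treatment effect, and no matching lower bound. This includes the one-sample problem, to which our proofs apply by taking the outcome itself as the intermediate outcome.

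The two-sample design is that of Athey et al.\ (2019); see also Chen and Ritzwoller (2023) and Yang et al.\ (2024). Our techniques have several sources. Worst-case coverage error is the criterion of Hall and Jing (1995) and Calonico, Cattaneo and Farrell (2022). Our bandwidth choice is a form of Lepski's (1990) method. Estimating polynomial functionals from independent subsamples, and pairing fine resolution in one factor with coarse resolution in the others, goes back to Bickel and Ritov (1988), Kerkyacharian and Picard (1996) and Robins et al.\ (2008). The lower bound compares two mixtures, as in Lepski, Nemirovski and Spokoiny (1999). Hirano and Porter (2012) rule out asymptotically exact quantiles where a functional is not differentiable. Our obstruction is quantitative and occurs at laws with a unique, well-separated optimum.

Section 2 sets out the framework. Section 3 presents the method and its theory, and Section 4 discusses limitations. All proofs are in the appendix.

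\section{Statistical Framework}

\subsection{Experimental Sample and Auxiliary Sample}

Let $X$ be baseline covariates, $A\in\{0,1\}$ a treatment, $M$ intermediate outcomes and $Y$ a long-term outcome. The experimental sample consists of $n=N_E$ i.i.d.\ copies of $(X,A,M)$. An independent auxiliary sample consists of $N_U$ i.i.d.\ copies of $(X,M,Y)$. We write $P_E,P_U$ for expectations in the two populations and $\PP_E,\PP_U$ for sample means. Throughout, $\ell=\log n$, $|\cdot|$ is the Euclidean or Frobenius norm, and $\Phi,\varphi$ are the standard normal distribution function and density.

\subsection{Assumptions}

Let $Y^*(0),Y^*(1)$ be the potential outcomes. We keep the identifying assumptions of Cai, Song and Lu (2021). All but (A4) concern the experimental population.

\smallskip
\noindent(A1). $Y=AY^*(1)+(1-A)Y^*(0)$.

\noindent(A2). $\{Y^*(0),Y^*(1)\}\indep A\mid X$.

\noindent(A3). $0<\Pr(A=1\mid X)<1$.

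\noindent(A4). The two populations share the regression $\mu(M,X)=\E(Y\mid M,X)$.

\noindent(A5). $Y\indep A\mid X,M$.

\subsection{Value Function and Optimal Decision Rule}

A \emph{signed rule} is any bounded real function $w$ of $X$. Its value is
\[
V(w)=P_E[\{1-w(X)\}Y^*(0)+w(X)Y^*(1)].
\]
For a fixed basis $\phi=\phi(X)\in\R^{v+1}$, the linear rules are $d_\beta=\I(\phi^\top\beta>0)$. We put $V(\beta)=V(d_\beta)$, which depends only on $\beta/|\beta|$. Let $\beta_0$ maximize $V(\beta)$ over unit vectors, and let $d_0=d_{\beta_0}$ be the ODR. The target is $V(\beta_0)$. Signed rules serve only to estimate it, and $d_0$ need not be optimal among nonlinear rules.

\section{Proposed Method}

We first extend the AIPW estimator to signed rules. We then learn a signed rule whose value, after a known shift, is almost unbiased for $V(\beta_0)$.

\subsection{AIPW Estimator for Signed Rules}

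Take working models $\pi(X;\gamma)$ for the propensity score, $\mu(M,X;\lambda)$ for the regression, and $\phi^\top\theta_a$ for the augmented term $\E\{\mu(M,X)\mid A=a,X\}$. Let $\eta=(\gamma,\lambda,\theta_0,\theta_1)$ range over a compact convex set $\mathcal T$. With a basis $\phi_U=\phi_U(X,M)$, the stacked estimating functions, of the same dimension as $\eta$, are
\begin{align*}
\psi_E(\eta)&=\big(\phi(A-\pi),\ 0,\ (1-A)\phi(\mu-\phi^\top\theta_0),\ A\phi(\mu-\phi^\top\theta_1)\big),\\
\psi_U(\eta)&=\big(0,\ \phi_U(Y-\mu),\ 0,\ 0\big).
\end{align*}
Put $\Psi=P_E\psi_E+P_U\psi_U$ and $\widehat\Psi=\PP_E\psi_E+\PP_U\psi_U$. Let $\eta_*$ be the zero of $\Psi$, and let $\widehat\eta$ minimize $|\widehat\Psi|$. A dot denotes a derivative in $\eta$, and an omitted argument is $\eta_*$. With $\pi_1=\pi$ and $\pi_0=1-\pi$, define
\[
\Gamma_a(\eta)=\phi^\top\theta_a+\frac{\I(A=a)}{\pi_a(X;\gamma)}\{\mu(M,X;\lambda)-\phi^\top\theta_a\},\qquad
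\Delta=\Gamma_1-\Gamma_0,\qquad \Gamma_w=\Gamma_0+w\Delta .
\]
The following double robustness property is standard.

\begin{lemma}\label{id}
Assume (A1)--(A5). Suppose that at $\eta_*$ the regression model is correct, and that at least one of the other two models is correct. Then $P_E\Gamma_w=V(w)$ for every signed rule $w$.
\end{lemma}

The AIPW estimator is $\widehat V(w)=\PP_E\Gamma_w(\widehat\eta)$, and GEAR is a unit vector $\widehat\beta^G$ maximizing $\widehat V(\beta)=\widehat V(d_\beta)$. With $G_w=P_E\dot\Gamma_w$, the influence terms and the variance are
\begin{gather*}
\xi^E_w=\Gamma_w-V(w)-G_w^\top\dot\Psi^{-1}\psi_E,\qquad \xi^U_w=-G_w^\top\dot\Psi^{-1}\psi_U,\\
\sigma_w^2=P_E(\xi_w^E)^2+\frac{N_E}{N_U}P_U(\xi_w^U)^2 .
\end{gather*}
Write $\sigma=\sigma_{d_0}$. The estimator $\widehat\sigma_w$ replaces $\eta_*$ by $\widehat\eta$, $V(w)$ by $\widehat V(w)$, and expectations by sample means. It is set to one if it is zero or undefined. On a subsample, these formulas use only that subsample's data and sizes.

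\begin{remark}
Cai, Song and Lu (2021) print the weight $t=(N_E/N_U)^{1/2}$ on the auxiliary variance. Their linear expansion gives $t^2$, as above. Our formula also includes the dependence of $\widehat\theta_a$ on $\widehat\lambda$, which matters only if the propensity model is wrong.
\end{remark}

\subsection{Implementation Details}

For a function $f$ on $\R^v$, define central differences along the coordinate vectors $e_i$ by
\[
\{\nabla_hf(u)\}_i=\frac{f(u+he_i)-f(u-he_i)}{2h},\qquad \nabla_h^2f=\nabla_h(\nabla_hf)^\top .
\]
We use two ladders of step sizes, which start at the same point and move in opposite directions:
\[
h_j=2^jn^{-1/3},\qquad \epsilon_j=(nh_j)^{-1/2}=2^{-j/2}n^{-1/3},\qquad j\ge0,\quad h_j\le\bar h\equiv n^{-2/9}.
\]

\textbf{Sample splitting:} Split each sample into folds $0,1,2,3$. Each of the first three holds a fraction $1/\ell$ of the sample, rounded down. Fold 3 holds the rest and has $n_3$ experimental units. Let $\widehat V_k$ be the AIPW estimator from fold $k$. Let $\check\beta$ be the GEAR from fold 0, and let the columns of $B$ be an orthonormal basis of $\check\beta^\perp$. Put $\widehat f_k(u)=\widehat V_k(\check\beta+Bu)$.

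\textbf{Estimation of the pilot rule:} Let $J$ be the largest index for which some $u$ with $|u|\le\ell^2n^{-1/3}$ satisfies
\begin{equation}\label{lepski}
|\nabla_{h_j}\widehat f_0(u)|\le\ell^3\epsilon_j\qquad\text{for all }0\le j\le J,
\end{equation}
and let $\widetilde u$ be a measurable choice of such a $u$. If there is none, take $J=0$ and $\widetilde u=0$. For any function $f$, write
\[
g_f(h)=\nabla_hf(\widetilde u),\qquad H_f(h)=-\nabla_h^2f(\widetilde u).
\]
Obtain $\widetilde H$ from $H_{\widehat f_0}(\bar h)$ by truncating its eigenvalues to $[1/\ell,\ell]$, and set $\Omega=\widetilde H^{-1}$.

\textbf{Estimation of the correction:} Folds 1 and 2 give the Newton steps $p_j=\Omega g_{\widehat f_1}(h_j)$ and $q_j=\Omega g_{\widehat f_2}(h_j)$. Define $\cL f=f(\widetilde u)+\cL_1f+\cL_2f-\cL_3f$, where
\begin{align*}
\cL_1f&=\tfrac12p_J^\top g_f(h_J)+\tfrac12\sum_{j=0}^{J-1}(p_j+p_{j+1})^\top\{g_f(h_j)-g_f(h_{j+1})\},\\
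\cL_2f&=\sum_{j=1}^Jp_j^\top\{g_f(\epsilon_j)-g_f(\epsilon_{j-1})\},\\
\cL_3f&=\tfrac12p_0^\top\{H_f(\epsilon_0)-\widetilde H\}q_0+\tfrac12\sum_{j=1}^Jp_j^\top\{H_f(\epsilon_j)-H_f(\epsilon_{j-1})\}q_j .
\end{align*}
The \emph{corrected GEAR value} is $\widehat V_C=\cL\widehat f_3$.

To see the purpose of these terms, let $g$ and $-H$ be the gradient and Hessian of the value near the pilot rule. The pilot's regret is about $g^\top H^{-1}g/2$. The sum $\cL_1+\cL_2$ estimates $g^\top\Omega g/2$, and $\cL_3$ accounts for the error in $\Omega$.

\textbf{Estimation of the standard error:} We can write $\cL f=\widehat c+\sum_i\alpha_if(u_i)$, where $\widehat c=p_0^\top\widetilde Hq_0/2$ and $\sum_i\alpha_i=1$. The sum has $O(\ell)$ terms, and $\alpha_i,u_i$ depend only on folds 0--2. Therefore
\[
\widehat V_C=\widehat V_3(\widehat w)+\widehat c,\qquad \widehat w=\sum_i\alpha_i\,d_{\check\beta+Bu_i}.
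\]
We take $\widehat{SE}=\widehat\sigma_{\widehat w}/\sqrt{n_3}$, computed on fold 3 as though $\widehat w$ were fixed.

\subsection{Theoretical Properties}

Fix $K\ge2$ and $s\in[2,3]$. Let $\cP_s$ be the class of laws that satisfy the hypotheses of Lemma \ref{id} and the following conditions.

\smallskip
\noindent(C1). $|\phi|\le K$, and $P_E\I(|\phi^\top\beta_0|\le r)\le Kr$ for all $r>0$.

\noindent(C2). The functions $\Gamma_a,\psi_E,\psi_U$ have two continuous derivatives in $\eta\in\mathcal T$, bounded by $K$. Also $|\Gamma_a|,|\psi_E|\le K$ on $\mathcal T$, and $P_U\exp(|\psi_U|/K)\le2$.

\noindent(C3). The ball of radius $1/K$ about $\eta_*$ lies in $\mathcal T$, and $|\Psi(\eta)|\ge|\eta-\eta_*|/K$ on $\mathcal T$.

\noindent(C4). $1/K\le N_E/N_U\le K$ and $P_E(\xi^E_{d_0})^2+P_U(\xi^U_{d_0})^2\ge1/K$.

\noindent(C5). $V(\beta_0)-V(\beta)\ge|\beta-\beta_0|^2/K$ for unit $\beta$. On the ball $|\beta-\beta_0|\le1/K$ in $\R^{v+1}$, $V$ is twice continuously differentiable, with $|\nabla^2V|\le K$ and $|\nabla^2V(\beta)-\nabla^2V(\beta')|\le K|\beta-\beta'|^{s-2}$.

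\smallskip
For $s=2$ these are uniform versions of the conditions used by Cai, Song and Lu (2021). Their proof also uses (C1), regular nuisance estimators, a unique maximizer and a negative definite Hessian. Condition (C2) adds a second derivative in $\eta$, bounded inverse weights and exponential tails. The classes $\cP_s$ decrease in $s$.

Constants $c,C$ may change from line to line, but do not depend on $n$ or on the law in $\cP_s$. All statements are for large $n$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(n^{-k})$ for every $k$, uniformly over $\cP_s$. We write $Z\lesssim z$, or $Z=\tO(z)$, if $|Z|\le\ell^Cz$ w.h.p.

Our first theorem describes $T_G=\sqrt n\{\widehat V(\widehat\beta^G)-V(\beta_0)\}/\widehat\sigma_{\widehat d}$, where $\widehat d=d_{\widehat\beta^G}$.

\begin{thm}[Coverage Error of GEAR]\label{gear}
Uniformly over $\cP_2$, there are numbers $b_n\in[0,C]$, depending on the law, such that
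\[
\sup_z\big|\Pr(T_G\le z)-\Phi(z)+n^{-1/6}b_n\varphi(z)\big|\lesssim n^{-1/3}.
\]
Fix a law for which there is $c_0>0$ such that, for every small $r$, some unit $\beta$ with $|\beta-\beta_0|\le r$ has $P_E(\Delta^2|d_\beta-d_0|)\ge c_0r$. Then $\liminf_nb_n>0$.
\end{thm}

\begin{remark}
The last condition says that there are units near the decision boundary and that their scores are noisy. Under it, further smoothness cannot improve the rate $n^{-1/6}$. In a symmetric interval the leading errors of the two tails cancel, leaving $\tO(n^{-1/3})$.
\end{remark}

To analyze the correction, put
\[
h_*=n^{-1/(2s-1)},\qquad \delta=h_*^{s-1}=(nh_*)^{-1/2},\qquad \kappa(s)=\frac{s(s-1)}{2s-1}-\frac12 ,
\]
so that $\sqrt n\,\delta^s=n^{-\kappa(s)}$. Up to logarithms, $\delta$ is the accuracy of the pilot rule. Let $D=V(\widehat w)+\widehat c-V(\beta_0)$. The key fact is that the mean of $D$ obeys a better bound than $D$ itself.

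\begin{lemma}\label{bias}
For $2\le s\le8/3$, uniformly over $\cP_s$,
\[
\sup|\widehat w|\lesssim1,\qquad P_E|\widehat w-d_0|\lesssim n^{-1/3},\qquad D\lesssim\delta^2,\qquad \E D\lesssim\delta^s .
\]
\end{lemma}

This leads to our main result, on $T_C=\{\widehat V_C-V(\beta_0)\}/\widehat{SE}$.

\begin{thm}[Berry--Esseen Bound]\label{main}
For every $s\in[2,3]$, uniformly over $\cP_s$,
\begin{align}
\sup_z|\Pr(T_C\le z)-\Phi(z)|&\le Cn^{-1/2}+\ell^Cn^{-\kappa(s)},\label{one}\\
\sup_{z>0}|\Pr(|T_C|\le z)-\{2\Phi(z)-1\}|&\le Cn^{-1/2}+\ell^Cn^{-(2s-3)/(2s-1)}.\label{two}
\end{align}
Moreover, $\sqrt n\{\widehat V_C-\widehat V(\widehat\beta^G)\}\to0$ and $\sqrt n\,\widehat{SE}/\sigma\to1$ in probability.
\end{thm}

Let $z_\alpha=\Phi^{-1}(1-\alpha)$. The lower confidence bound $\widehat V_C-z_\alpha\widehat{SE}$ has coverage error at most (\ref{one}). The interval $\widehat V_C\pm z_{\alpha/2}\widehat{SE}$ has coverage error at most (\ref{two}), which is $O(n^{-1/2})$ for $s>5/2$. Its length is asymptotically that of the GEAR interval.

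\begin{remark}
If only the pilot rule is evaluated, without $\cL_1,\cL_2,\cL_3$, our proof gives $\tO(\sqrt n\,\delta^2)$ in (\ref{one}). This is larger than $n^{-1/2}$ at every smoothness. At $s=5/2$, the exponents are $1/6$ for GEAR, $1/4$ for the pilot alone, and $7/16$ after correction.
\end{remark}

We next show that no method can avoid the term $n^{-\kappa(s)}$, even at a single confidence level. For this result take any $v\ge1$, $\phi=(1,X^\top)^\top$ and $\phi_U=(\phi^\top,M)^\top$. Let $\pi$ be logistic in $\phi$, let $\mu$ be linear in $\phi_U$, and let $\mathcal T$ be the cube with sides $[-2,2]$.

\begin{thm}[Lower Bound]\label{lower}
Let $s\in[2,3]$ and $\alpha\in(0,1)$, and let $K$ be large enough. Let $L_n$ be any statistics, possibly randomized, such that for some $R<\infty$,
\begin{equation}\label{rootn}
\liminf_n\inf_{\cP_s}\Pr\{|L_n-V(\beta_0)|\le R/\sqrt n\}>0 .
\end{equation}
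Then there is $c>0$ such that, for all large $n$,
\[
\mathcal E_n\equiv\sup_{\cP_s}\big|\Pr\{L_n\le V(\beta_0)\}-(1-\alpha)\big|\ge c\,n^{-\kappa(s)}\ell^{-s}.
\]
\end{thm}

Some requirement like (\ref{rootn}) is needed, since a coin toss between $-\infty$ and $+\infty$ has exact coverage. Our bound satisfies (\ref{rootn}) by Theorem \ref{main}. The function $\kappa$ increases from $\kappa(2)=1/6$ and equals $1/2$ when $s^2-3s+1=0$. The two theorems therefore give the following.

\begin{coro}[Optimal Coverage Accuracy]
Let $s^*=(3+\sqrt5)/2$. In the setting of Theorem \ref{lower}, the best rate for $\mathcal E_n$ under (\ref{rootn}) is $n^{-\kappa(s)+o(1)}$ for $2\le s\le s^*$. The corrected GEAR attains it for all these $s$ simultaneously. The rate $O(n^{-1/2})$ is attained for $s>s^*$ and is impossible for $s<s^*$.
\end{coro}

\section{Discussion}

We have strengthened the central limit theorem for the GEAR value to a uniform result with a rate, and found the best exponent for one-sided coverage up to the Berry--Esseen rate. With only two derivatives, GEAR is already optimal up to logarithms. With any further smoothness it is not, and the correction costs nothing to first order.

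The results have limits. The upper and lower bounds differ by logarithms, so we do not decide whether $O(n^{-1/2})$ is attainable at $s=s^*$. We do not claim that (\ref{two}) is optimal, or that $n^{-1/2}$ cannot be improved by Edgeworth corrections when $s>s^*$. As in the original theorem, the optimal rule is unique and the working models are parametric. Finally, the procedure sets aside a fraction $3/\log n$ of the data, and its thresholds were chosen for the proofs. We report no numerical study, and tuning for moderate samples remains open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Athey, S., Chetty, R., Imbens, G. and Kang, H. (2019). The surrogate index. NBER Working Paper 26463.
\item Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. \emph{Sankhy\=a A} 50.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334.
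\item Cai, H., Song, R. and Lu, W. (2021). GEAR: On optimal decision making with auxiliary data. arXiv:2104.10573.
\item Calonico, S., Cattaneo, M. and Farrell, M. (2022). Coverage error optimal confidence intervals for local polynomial regression. \emph{Bernoulli} 28.
\item Chen, J. and Ritzwoller, D. (2023). Semiparametric estimation of long-term treatment effects. \emph{J. Econometrics} 237.
\item Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13.
\item Chen, X., Chen, Z. and Gao, W. Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.
\item Cheng, Y. and Yang, S. (2024). Inference for optimal linear treatment regimes in personalized decision-making. arXiv:2405.16161.
\item Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion. \emph{Ann. Statist.} 23.
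\item Hirano, K. and Porter, J. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80.
\item Horowitz, J. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60.
\item Huang, Y. (2026). Tightening control in Neyman--Pearson linear classification. arXiv:2607.03590.
\item Huang, Y. and Sanda, M. (2022). Linear biomarker combination for constrained classification. \emph{Ann. Statist.} 50.
\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18.
\item Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
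\item Luedtke, A. and van der Laan, M. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44.
\item Ponomarev, K. and Semenova, V. (2024). On the lower confidence band for the optimal welfare in policy learning. arXiv:2410.07443.
\item Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Shi, C., Lu, W. and Song, R. (2020). Breaking the curse of nonregularity with subagging. \emph{J. Mach. Learn. Res.} 21.
\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Whitehouse, J., Brunskill, E. and Syrgkanis, V. (2026). Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.
\item Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.
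\item Wu, Y. and Wang, L. (2021). Resampling-based confidence intervals for model-free robust inference on optimal treatment regimes. \emph{Biometrics} 77.
\item Yang, J., Eckles, D., Dhillon, P. and Aral, S. (2024). Targeting for long-term outcomes. \emph{Management Science} 70.
\item Zhang, B., Tsiatis, A., Laber, E. and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. \emph{Biometrics} 68.
\end{list}}

\appendix

\bigskip
Appendix A treats the AIPW estimator of a fixed rule as an intermediate step. Appendix B contains the proofs.

\section{AIPW Estimator for a Fixed Signed Rule}

Let $\cS_r$ be the indicator of the strip $\{|\phi^\top\beta_0|\le Kr\}$. By (C1),
\begin{equation}\label{strip}
|d_\beta-d_0|\le\cS_r\quad\text{if }|\beta-\beta_0|\le r,\qquad P_E\cS_r\le K^2r .
\end{equation}

\begin{lemma}\label{basic}
On any fold, and on the full sample, the following hold w.h.p.\ over $\cP_2$.

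\noindent(i) Let $Z$ be the sum of the norms of $\widehat\Psi(\eta_*)$ and $\partial_\eta\widehat\Psi(\eta_*)-\dot\Psi$. Then
\[
Z\le C\ell^{3/2}n^{-1/2},\qquad|\widehat\eta-\eta_*|\le CZ,\qquad |\widehat\eta-\eta_*+\dot\Psi^{-1}\widehat\Psi(\eta_*)|\le CZ^2 .
\]
(ii) For all $r\ge n^{-1/3}$ and all unit $\beta$ with $|\beta-\beta_0|\le r$, we have $\PP_E\cS_r\le Cr$ and
\[
|\widehat V(\beta)-\widehat V(\beta_0)-V(\beta)+V(\beta_0)|\le\ell^2(r/n)^{1/2}.
\]
(iii) Every unit maximizer of $\widehat V(\beta)$ lies within $C\ell^{4/3}n^{-1/3}$ of $\beta_0$.
\end{lemma}

\begin{thm}[Normal Approximation]\label{fixed}
Use fold 3 or the full sample, with $m$ experimental units. Let $w$ be nonrandom, with $\sup|w|\lesssim1$ and $P_E|w-d_0|\lesssim n^{-1/3}$. Put $W_w=\sqrt m(\PP_E\xi_w^E+\PP_U\xi_w^U)/\sigma_w$. Uniformly over $\cP_2$,
\begin{equation}\label{lin}
\sigma_w-\sigma_{d_0}\lesssim n^{-1/3},\qquad \widehat\sigma_w-\sigma_w\lesssim n^{-1/2},\qquad \sqrt m\{\widehat V(w)-V(w)\}-\sigma_wW_w\lesssim n^{-1/2},
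\end{equation}
and
\begin{equation}\label{be}
\sup_{z\in\R,\ |b|\le1}\left|\Pr\left[\frac{\sqrt m\{\widehat V(w)-V(w)\}+b}{\widehat\sigma_w}\le z\right]-\Phi\Big(z-\frac b{\sigma_w}\Big)\right|\le Cn^{-1/2}.
\end{equation}
The constants depend on $w$ only through the powers of $\ell$ in its two bounds.
\end{thm}

\section{Technical Proofs}

Besides classical inequalities for sums, we use two published results.

\smallskip
\noindent(F1). Consider $m$ i.i.d.\ observations and a uniformly bounded VC-subgraph class with envelope $F$. Let $Z=\sup_f|(\PP-P)f|$. Then $\E Z^2\le CPF^2/m$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Consequently, for $x\ge1$, we have $Z\le C\{(xPF^2/m)^{1/2}+x/m\}$ with probability at least $1-e^{-x}$ (Bousquet, 2002).

\smallskip
\noindent(F2). Let $W=\sum_i\zeta_i$ have variance one, where $\zeta_i$ is a centered function of the $i$th of several independent observations. Let $\Lambda$ be any statistic, and let $\Lambda_i$ be any statistic not involving observation $i$. Then (Chen and Shao, 2007, Theorem 2.1)
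\[
\sup_z|\Pr(W+\Lambda\le z)-\Phi(z)|\le6.1\sum_i\E|\zeta_i|^3+\E|W\Lambda|+\sum_i\E|\zeta_i(\Lambda-\Lambda_i)| .
\]

If a variable has second moment at most $n^C$, the failure of a high-probability event contributes $O(n^{-k})$ to its mean, for every $k$. This applies whenever we take expectations of $\tO$ bounds below, because $|V(\beta)|,|\widehat V_k(\beta)|\le K$, $|\Omega|,|\widetilde H|\le C\ell$, and all step sizes exceed $n^{-1/2}$.

\subsection{Proof of Lemma \ref{id}}

By (A4) and (A5), $\E(\mu\mid A=a,X)=\E(Y\mid A=a,X)$. By (A1)--(A3), this equals $\nu_a\equiv\E\{Y^*(a)\mid X\}$. Hence
\[
\E(\Gamma_a\mid X)-\nu_a=\{1-\Pr(A=a\mid X)/\pi_a\}(\phi^\top\theta_a-\nu_a),
\]
and one of the two factors vanishes. $\square$

\subsection{Proof of Lemma \ref{basic}}

Both subsample sizes are at least $cn/\ell$.

(A.) Bernstein's inequality gives the bound on $Z$. Since $\widehat\Psi$ and $\Psi$ are Lipschitz, a union bound over an $n^{-1}$-net also gives $\sup_{\mathcal T}|\widehat\Psi-\Psi|\lesssim n^{-1/2}$. By (C3), $\widehat\eta-\eta_*\lesssim n^{-1/2}$ and $|\dot\Psi^{-1}|\le C$. So w.h.p.\ $\widehat\eta$ is interior and $\partial_\eta\widehat\Psi(\widehat\eta)$ is invertible. The first-order condition for minimizing $|\widehat\Psi|^2$ then gives $\widehat\Psi(\widehat\eta)=0$. Therefore
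\[
0=\widehat\Psi(\eta_*)+\dot\Psi(\widehat\eta-\eta_*)+O(Z|\widehat\eta-\eta_*|+|\widehat\eta-\eta_*|^2),
\]
which proves (i).

(B.) It suffices to treat the $O(\ell)$ values $r=2^kn^{-1/3}\le4$. Bernstein's inequality gives $\PP_E\cS_r\le Cr$. The class $\{(d_\beta-d_0)\Delta:|\beta-\beta_0|\le r\}$ is VC-subgraph with envelope $C\cS_r$. By (F1) with $x=\ell^2$, its centered sample means are at most $C\ell^{3/2}(r/n)^{1/2}$. Replacing $\Delta$ by $\Delta(\widehat\eta)$ costs at most $C|\widehat\eta-\eta_*|\PP_E\cS_r\le C\ell^{3/2}rn^{-1/2}$. This proves (ii).

(C.) If a maximizer lies at distance $r\ge n^{-1/3}$ from $\beta_0$, then (C5) and (ii) give $r^2/K\le\ell^2(r/n)^{1/2}$. This proves (iii). $\square$

\subsection{Proof of Theorem \ref{fixed}}

(A.) The hypotheses give $P_E|w-d_0|^k\lesssim n^{-1/3}$ for each fixed $k\ge1$. In particular, each moment of $w$ is bounded by a constant. Also,
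\[
|\xi_w^E-\xi_{d_0}^E|\le C(|w-d_0|+P_E|w-d_0|),\qquad |\xi_w^U-\xi_{d_0}^U|\le C|\psi_U|\,P_E|w-d_0| .
\]
Since $\xi^E_{d_0}$ is bounded, the first claim in (\ref{lin}) follows. By (C4), $c\le\sigma_w\le C$.

(B.) Let $S$ be $\sqrt n$ times the vector of centered sample means of
\[
\Gamma_w,\ \dot\Gamma_w,\ \psi_E,\ \dot\psi_E,\ w^2,\ (\xi_w^E)^2\qquad\text{and}\qquad\psi_U,\ \dot\psi_U,\ |\psi_U|^2,\ (\xi_w^U)^2 .
\]
These variables have bounded moments, so $\E|S|^3\le C$ by Rosenthal's inequality. Truncation at $|\psi_U|\le\ell^2$ and Hoeffding's inequality give $S\lesssim1$. Thus $\PP_Ew^2+\PP_U|\psi_U|^2\le C$ w.h.p. Note also that $|W_w|\le C|S|$.

Taylor's theorem and Lemma \ref{basic}(i) give, w.h.p.,
\[
\sqrt m\{\widehat V(w)-V(w)\}=\sigma_wW_w+O(n^{-1/2}|S|^2).
\]
The estimates of $\eta_*$, $V(w)$, $G_w$ and $\dot\Psi^{-1}$ all have error $O(n^{-1/2}|S|)$. So the estimated influence terms differ from $\xi^E_w$ and $\xi^U_w$ by at most $Cn^{-1/2}|S|$ times $1+|w|$ and $1+|\psi_U|$, respectively. The triangle inequality in the empirical $L_2$ norm now gives $\widehat\sigma_w=\sigma_w+O(n^{-1/2}|S|)$. This completes (\ref{lin}).

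(C.) By (B), the statistic in (\ref{be}) lies w.h.p.\ between $W_w+b/\sigma_w-\Lambda$ and $W_w+b/\sigma_w+\Lambda$, where $\Lambda=Cn^{-1/2}(1+|S|^2)$. Write $S=\sum_iS_i$ and $W_w=\sum_i\zeta_i$, summing over the observations of both samples. Define $\Lambda_i$ by replacing $S$ with $S-S_i$ in $\Lambda$. Then $\sum_i\E|\zeta_i|^3$ and $\E|W_w\Lambda|$ are $O(n^{-1/2})$. By independence,
\[
\sum_i\E|\zeta_i(\Lambda-\Lambda_i)|\le\frac C{\sqrt n}\sum_i\big\{\E(|\zeta_i||S_i|^2)+2\E(|\zeta_i||S_i|)\,\E|S-S_i|\big\}\le\frac C{\sqrt n}.
\]
Applying (F2) to $W_w\pm\Lambda$ proves (\ref{be}). $\square$

\subsection{Proof of Theorem \ref{gear}}

Let $r=\ell^2n^{-1/3}$ and $W=W_{d_0}$, and define
\[
Q=n^{2/3}\sup_{|\beta|=1,\ |\beta-\beta_0|\le r}\PP_E\{(d_\beta-d_0)\Delta\}\ge0,\qquad b_n=\E Q/\sigma .
\]

(A.) We first expand $T_G$. By Lemma \ref{basic}, $|\widehat\beta^G-\beta_0|\le r$ w.h.p., and $|\widehat\eta-\eta_*|\PP_E\cS_r\lesssim n^{-5/6}$. Hence
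\[
\widehat V(\widehat\beta^G)=\widehat V(d_0)+n^{-2/3}Q+\tO(n^{-5/6}),
\]
and $Q\lesssim1$ by Lemma \ref{basic}(ii). The estimated influence terms for $\widehat d$ and $d_0$ differ by at most $C(\cS_r+\PP_E\cS_r)$ in the experimental sample, where they are bounded. They differ by at most $C(1+|\psi_U|)\PP_E\cS_r$ in the auxiliary sample. So $\widehat\sigma^2_{\widehat d}-\widehat\sigma^2_{d_0}\lesssim n^{-1/3}$. With (\ref{lin}), we obtain
\begin{equation}\label{TG}
T_G=W+n^{-1/6}Q/\sigma+\tO(n^{-1/3}).
\end{equation}

(B.) Let $\mathcal G$ record which experimental observations have $\cS_r=1$, together with their values. Then $Q$ is $\mathcal G$-measurable. Put $\zeta=\E(W\mid\mathcal G)$. Since $\xi^E_{d_0}$ is bounded and centered, $\E(\xi^E_{d_0}\mid\cS_r=0)=O(r)$. Thus $\E\zeta=0$ and $\E\zeta^2\le Cr$.

Given $\mathcal G$, the variable $W-\zeta$ is a sum of independent centered terms. Its variance is $1+O(r+\PP_E\cS_r)$, and the third absolute moments sum to $O(n^{-1/2})$. The classical Berry--Esseen theorem, applied conditionally, and Taylor's theorem give, uniformly in $z$,
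\begin{align*}
\Pr(W+n^{-1/6}Q/\sigma\le z)&=\E\Phi(z-\zeta-n^{-1/6}Q/\sigma)+\tO(n^{-1/3})\\
&=\Phi(z)-n^{-1/6}b_n\varphi(z)+\tO(n^{-1/3}).
\end{align*}
The main term is Lipschitz in $z$, so (\ref{TG}) transfers this expansion to $T_G$.

(C.) It remains to bound $b_n$.

(c1.) Let $Z_k$ be $n^{2/3}$ times the supremum of $|(\PP_E-P_E)(d_\beta-d_0)\Delta|$ over $|\beta-\beta_0|\le2^kn^{-1/3}$. By (F1), $\E Z_k^2\le C2^k$. By (C5) and the inequality $(x-y)_+\le x^2/(4y)$,
\[
Q\le Z_0+\sum_{k\ge1}(Z_k-4^{k-1}/K)_+\le Z_0+K\sum_{k\ge1}4^{-k}Z_k^2 .
\]
Hence $\E Q\le C$.

(c2.) Under the last condition of the theorem, take the $\beta$ that corresponds to radius $n^{-1/3}$. The variable $n^{2/3}\PP_E\{(d_\beta-d_0)\Delta\}$ has mean at least $-C$ by (C5). Its variance is bounded away from zero, and its summands are $O(n^{-1/3})$. By the Berry--Esseen theorem, it exceeds one with probability bounded away from zero. So $\liminf\E Q>0$. $\square$

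\subsection{Proof of Lemma \ref{bias}}

(A.) We begin with inequalities between the scales. Since $2\le s\le8/3$, we have $h_0\le h_*\le\bar h$ and $n^{-5/13}\le\delta\le n^{-1/3}$. Put $a_j=\min(h_j^{s-1},\delta)$. Then
\begin{equation}\label{cross}
\epsilon_j^{\,t}a_j\le\delta^{t+1}\qquad(0\le t\le s-1).
\end{equation}
Indeed, $\epsilon_j\le\delta$ if $h_j\ge h_*$. Otherwise the left side equals $\delta^{t+1}(h_j/h_*)^{s-1-t/2}$.

Put $\rho=\bar h^{s-2}$. We also have
\begin{equation}\label{scales}
\epsilon_0^s\le\delta^2,\qquad a_0^2\le\delta^s,\qquad (\delta\rho)^2\le\delta^s,\qquad \epsilon_0^2\rho\le\delta^2,\qquad (n\bar h^3)^{-1/2}\le\rho .
\end{equation}
The first two follow from (\ref{cross}), because $a_0=\epsilon_0^{s-1}$. The third holds because $\bar h^2\le\delta$. The fourth holds because $\delta^2=\epsilon_0^2n^{-2(s-2)/(6s-3)}$ and $6s-3\ge9$. The fifth says that $2(s-2)/9\le1/6$.

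\medskip
(B.) We next analyze fold 0, on the event of Lemma \ref{basic}.

(b1.) Put $f(u)=V(\check\beta+Bu)$, so that $D=\cL f-V(\beta_0)$. The point $u_0=B^\top\beta_0/(\check\beta^\top\beta_0)$ represents $\beta_0$, and $|u_0|\le\ell^2n^{-1/3}$ by Lemma \ref{basic}(iii). The map from $u$ to the unit vector along $\check\beta+Bu$ is bi-Lipschitz near zero. By (C5), $\nabla f(u_0)=0$, and $H=-\nabla^2f(u_0)$ has eigenvalues in $[c,C]$. For $|u|,h\le C\bar h$, Taylor's theorem gives
\begin{equation}\label{fd}
|\nabla_hf(u)-\nabla f(u)|\le Ch^{s-1},\qquad|\nabla_h^2f(u)-\nabla^2f(u)|\le Ch^{s-2}.
\end{equation}

(b2.) By Lemma \ref{basic}(ii), $|\nabla_{h_j}(\widehat f_0-f)(u)|$ is at most $C\ell^2\epsilon_j$ at $u=u_0$, and at most $C\ell^3\epsilon_j$ for all $|u|\le\ell^2n^{-1/3}$. If $h_j\le h_*$, then $|\nabla_{h_j}f(u_0)|\le Ch_j^{s-1}\le C\epsilon_j$. So $u_0$ satisfies (\ref{lepski}) for all these $j$, and $J$ is at least the largest of them. Writing $g_j=g_f(h_j)$, we conclude that
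\begin{equation}\label{pilot1}
\epsilon_J\le\sqrt2\,\delta,\qquad g_j\lesssim\epsilon_j\quad(j\le J).
\end{equation}

(b3.) Let $g=\nabla f(\widetilde u)$. Using (\ref{fd}) and (\ref{pilot1}) at the index with $h_j\in(h_*/2,h_*]$ gives $g\lesssim\delta$. Moreover,
\begin{equation}\label{grad}
g=H(u_0-\widetilde u)+O(|\widetilde u-u_0|^{s-1}),
\end{equation}
and $|\widetilde u-u_0|^{s-1}\lesssim n^{-(s-1)/3}\le\delta$. This gives the first of the bounds
\begin{equation}\label{pilot2}
\widetilde u-u_0\lesssim\delta,\qquad g_j-g\lesssim a_j\quad(j\le J),\qquad\widetilde H-H\lesssim\rho .
\end{equation}
The second follows from (\ref{fd}) if $h_j\le h_*$, and from (\ref{pilot1}) otherwise. For the third, Lemma \ref{basic}(ii) and (\ref{fd}) give $H_{\widehat f_0}(\bar h)-H\lesssim\rho+(n\bar h^3)^{-1/2}\le2\rho$. Eigenvalue truncation is the projection onto a convex set containing $H$, so it cannot increase this error.

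\medskip
(C.) From now on we condition on fold 0 and this event, and write $\E_0$ for the conditional mean. All constants are uniform over the event.

(c1.) Let $\omega_j$ be the result of applying $\nabla_{h_j}$ to $u\mapsto d_{\check\beta+Bu}$ at $\widetilde u$. Then $|\omega_j|\le C/h_j$. By (\ref{strip}), it vanishes outside a strip of probability $\tO(h_j)$. On fold 1, Bernstein's inequality shows that the centered sample means of $\omega_j\Delta$ and $\omega_j\dot\Delta^\top$ are $\tO(\epsilon_j)$, and that $\PP_E|\omega_j|\lesssim1$. Since $g_{\widehat f_1}(h_j)=\PP_E\{\omega_j\Delta(\widehat\eta)\}$, Lemma \ref{basic}(i) gives
\[
g_{\widehat f_1}(h_j)=g_j+(\PP_E-P_E)(\omega_j\Delta)-P_E(\omega_j\dot\Delta^\top)\dot\Psi^{-1}\widehat\Psi(\eta_*)+\tO(\epsilon_jn^{-1/2}).
\]
The two middle terms have mean zero. Fold 2 has the same law as fold 1, so
\begin{equation}\label{pq}
p_j,q_j\lesssim\epsilon_j,\qquad \E_0p_j=\E_0q_j=\Omega g_j+\tO(\epsilon_jn^{-1/2}).
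\end{equation}

(c2.) We can now bound $\widehat w$. The $j$th term of $\cL_1$ contributes a function with supremum $\tO(\epsilon_j/h_j)$ and $L_1$ norm $\tO(\epsilon_j)$, where $\epsilon_j\le n^{-1/3}\le h_j$. In $\cL_2$ and $\cL_3$, the factors $p_j,q_j$ offset the denominators of the differences. So each of their terms contributes a function with supremum $\tO(1)$, supported on a strip of probability $\tO(n^{-1/3})$. The same holds for $d_{\check\beta+B\widetilde u}-d_0$. There are $O(\ell)$ terms, which proves the first two claims.

(c3.) By (\ref{fd}) and (\ref{pilot2}),
\begin{equation}\label{incr}
\begin{gathered}
g_j-g_{j+1}\lesssim a_j,\qquad g_f(\epsilon_j)-g_f(\epsilon_{j-1})\lesssim\epsilon_j^{s-1},\\
H_f(\epsilon_j)-H_f(\epsilon_{j-1})\lesssim\epsilon_j^{s-2},\qquad H_f(\epsilon_0)-\widetilde H\lesssim\rho .
\end{gathered}
\end{equation}
Using only that $p_j,q_j\lesssim\epsilon_j$, we can therefore bound each term of $\cL_1f,\cL_2f,\cL_3f$, up to logarithms, by one of $\epsilon_J^2$, $\epsilon_ja_j$, $\epsilon_j^s$ and $\epsilon_0^2\rho$. All four are $O(\delta^2)$, by (\ref{cross}), (\ref{scales}) and (\ref{pilot1}). Also $f(u_0)-f(\widetilde u)\lesssim\delta^2$. Hence $D\lesssim\delta^2$.

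\medskip
(D.) Finally we compute the mean. Given fold 0, the vectors $p_j$ and $q_j$ are independent, so $\E_0\cL f$ is obtained by replacing them with their means. By (\ref{pq}) and the bounds in (c3), we may replace both with $\Omega g_j$ at a cost of $\tO(\delta^2n^{-1/2})=\tO(\delta^s)$. Call the resulting quantities $\bar\cL_1,\bar\cL_2,\bar\cL_3$. Put $p=\Omega g$, so that $p\lesssim\delta$ and $\Omega g_j-p\lesssim a_j\le\delta$.

(d1.) As $\Omega$ is symmetric, the first sum telescopes to $\bar\cL_1=g_0^\top\Omega g_0/2$.

(d2.) In $\bar\cL_2$, replace $\Omega g_j$ with $p$. By (\ref{incr}) and (\ref{cross}), this costs $\tO(\sum_ja_j\epsilon_j^{s-1})=\tO(\delta^s)$. The sum then telescopes. Since $g_f(\epsilon_0)=g_0$ and $g_f(\epsilon_J)-g=O(\delta^{s-1})$, we get $\bar\cL_2=p^\top(g-g_0)+\tO(\delta^s)$. Using $a_0^2\le\delta^s$,
\[
\bar\cL_1+\bar\cL_2=\tfrac12g^\top\Omega g+\tfrac12(g-g_0)^\top\Omega(g-g_0)+\tO(\delta^s)=\tfrac12g^\top\Omega g+\tO(\delta^s).
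\]

(d3.) The same replacement in $\bar\cL_3$ costs $\tO(a_0\delta\rho+\delta\sum_ja_j\epsilon_j^{s-2})$, which is $\tO(\delta^s)$ by (\ref{scales}) and (\ref{cross}). The sum again telescopes. Since $H_f(\epsilon_J)-H\lesssim\delta^{s-2}$,
\[
\bar\cL_3=\tfrac12p^\top(H-\widetilde H)p+\tO(\delta^s).
\]

(d4.) We have the identity
\[
H^{-1}=\Omega-\Omega(H-\widetilde H)\Omega+\Omega(H-\widetilde H)H^{-1}(H-\widetilde H)\Omega .
\]
Its last term contributes $\tO(\delta^2\rho^2)=\tO(\delta^s)$ to $g^\top H^{-1}g$. Therefore
\[
\E_0\cL f=f(\widetilde u)+\tfrac12g^\top H^{-1}g+\tO(\delta^s).
\]
On the other hand, Taylor's theorem, (\ref{grad}) and (\ref{pilot2}) give
\[
f(u_0)-f(\widetilde u)=\tfrac12(u_0-\widetilde u)^\top H(u_0-\widetilde u)+\tO(\delta^s)=\tfrac12g^\top H^{-1}g+\tO(\delta^s).
\]
Since $f(u_0)=V(\beta_0)$, we have $\E_0D\lesssim\delta^s$. Averaging over fold 0 completes the proof. $\square$

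\subsection{Proof of Theorem \ref{main}}

At $s=8/3$, both bounds are $O(n^{-1/2})$. As the classes are nested, we may assume $s\le8/3$.

(A.) Condition on folds 0--2, and put $b=\sqrt{n_3}\,D$. By Lemma \ref{bias}, w.h.p.\ $\widehat w$ meets the hypotheses of Theorem \ref{fixed}, and $b\lesssim\sqrt n\,\delta^2\le n^{-1/6}$. With $w=\widehat w$, the statistic in (\ref{be}) is exactly $T_C$. Let $\sigma'$ be $\sigma_{d_0}$ computed with the sizes of fold 3; it is nonrandom. By (\ref{lin}) and $n^{-1/3}\le\sqrt n\,\delta^2$, we have $b/\sigma_{\widehat w}-b/\sigma'\lesssim n\delta^4$. Averaging (\ref{be}) and expanding $\Phi$ gives, uniformly in $z$,
\begin{equation}\label{exp}
\Pr(T_C\le z)=\Phi(z)-\varphi(z)\,\E b/\sigma'+\tO(n\delta^4)+O(n^{-1/2}).
\end{equation}

By Lemma \ref{bias}, $\E b\lesssim n^{-\kappa(s)}$. Also $n\delta^4=n^{-(2s-3)/(2s-1)}$. This is at most $n^{-\kappa(s)}$, because $2s^2-8s+7\le0$ on $[2,8/3]$. This proves (\ref{one}). Since $\varphi$ is even, the term with $\E b$ cancels between $z$ and $-z$, which proves (\ref{two}).

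(B.) By (\ref{lin}), $\sqrt n\,\widehat{SE}/\sigma\to1$ in probability, and
\[
\sqrt n\{\widehat V_C-V(\beta_0)\}=\sqrt n(\PP_E\xi^E_{\widehat w}+\PP_U\xi^U_{\widehat w})+o_p(1),
\]
with means taken over fold 3. Replacing $\widehat w$ with $d_0$ changes the right side by a centered term of conditional variance $\tO(n^{-1/3})$. Replacing fold 3 with the full sample changes it by a centered term of variance $O(1/\ell)$. What remains is $\sigma W$, the leading term for GEAR in (\ref{TG}). $\square$

\subsection{Proof of Theorem \ref{lower}}

We add to the value function a ripple whose wavelength is slightly shorter than the accuracy with which the optimal rule can be located. The data then cannot reveal whether the optimum sits on a crest or in a trough. In this proof $\pi$ is the number $3.14\ldots$, and constants may also depend on (\ref{rootn}).

\medskip
(A.) We first construct the laws.

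(a1.) In both populations, $X$ is uniform on $[-1,1]^v$, $M\in\{-1,1\}$, and $Y=M+\varepsilon$ with an independent standard normal $\varepsilon$. In the auxiliary population, $M$ is a fair sign independent of $X$. In the experiment, $A$ is assigned by a fair coin, and
\[
\E(M\mid X,A)=\nu\equiv y-\tfrac1{32}+\tfrac18AF'(X_1),\qquad|y|\le\tfrac18 .
\]
To define $F$, fix a smooth function $\chi$ equal to one on $[-2,2]$ and to zero outside $[-3,3]$. For a small constant $b>0$, put $a=b\delta$, $N=\lceil\ell\rceil$ and $r=a/\{e(2N+2)\}$. For $|u|\le a$ and a phase $\omega\in\R$, let
\[
F(x)=\frac{x^2}2-\chi\Big(\frac x{h_*}\Big)\Big(ux-\frac{u^2}2\Big)-br^s\chi\Big(\frac x{h_*}\Big)\cos\Big(\frac xr-\omega\Big).
\]

(a2.) Note that $r\le a\le h_*$. For $k\le3$, the $k$th derivatives of the last two terms of $F$ are bounded by $Cbh_*^{s-k}$ and $Cbr^{s-k}$, respectively. For all $h,t>0$ we have $\min(h^{s-2},h^{s-3}t)\le t^{s-2}$. So, for small $b$,
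\begin{equation}\label{F}
\tfrac12\le F''\le\tfrac32,\qquad|F''(x)-F''(x')|\le C|x-x'|^{s-2}.
\end{equation}
Since $F(1)=1/2$, the rule $\I(X_1>t)$ has value $y-F(t)/16$ for $|t|\le1$.

Let $P^+_{y,u}$ and $P^-_{y,u}$ be the laws of the data with $\omega=u/r$ and $\omega=u/r+\pi$. In both cases $F'(u)=0$, so $\I(X_1>u)$ is the ODR. Its value under $P^\pm_{y,u}$ is
\[
V(\beta_0)=y\pm\tau,\qquad\tau=br^s/16,\qquad\text{where }\sqrt n\,\tau\asymp n^{-\kappa(s)}\ell^{-s}.
\]

(a3.) These laws belong to $\cP_s$ for large $K$. Assumptions (A1)--(A5), (C1) and (C2) are immediate, and the propensity and regression models are correct. All coordinates of $\eta_*$ lie in $[-1,1]$. The $\gamma$-equation is the gradient of a strongly concave function on the cube. The other equations form a linear block-triangular system with bounded entries and fixed invertible diagonal blocks. This gives (C3).

For (C4), the $\theta$-blocks of $G_{d_0}$ vanish because the propensity model is correct. Its $\lambda$-block $G_\lambda$ has first coordinate one. Hence $P_U(\xi^U_{d_0})^2=G_\lambda^\top(P_U\phi_U\phi_U^\top)^{-1}G_\lambda\ge1$.

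For (C5), let $\beta=(\beta^{(0)},\ldots,\beta^{(v)})$ lie in a small fixed ball about $\beta^\circ=(0,1,0,\ldots,0)$. Then
\[
V(\beta)=y-\E F(t_\beta)/16,\qquad t_\beta=-\Big(\beta^{(0)}+\sum_{k\ge2}\beta^{(k)}X_k\Big)\Big/\beta^{(1)} .
\]
So (\ref{F}) gives the required smoothness. It also gives $V(\beta_0)-V(\beta)\ge\E(t_\beta-u)^2/64\ge c|\beta-\beta_0|^2$ for unit $\beta$ in the ball. Finally, $V(\beta)-y$ converges uniformly to $\E(X_1d_\beta)/8-1/32$. This limit is continuous on the sphere and has the unique maximizer $\beta^\circ$. So the regret is bounded away from zero outside the ball.

\medskip
(B.) We next show that two mixtures are almost equal. Let $\varpi$ be the density of a sum of $N+2$ independent uniform variables on $[-a/(N+2),a/(N+2)]$. It has $N$ continuous derivatives and is supported on $[-a,a]$. Placing each derivative on a different factor of the convolution gives
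\[
\int|\varpi^{(j)}|\le\{(N+2)/a\}^j\qquad(j\le N).
\]
Put $\bar P_y^\pm=\int P^\pm_{y,u}\varpi(u)\,du$. We claim that, uniformly in $y$,
\begin{equation}\label{tv}
\|\bar P_y^+-\bar P_y^-\|_{TV}\le C/n .
\end{equation}

(b1.) Take as base measure the law with $\nu=0$, including the auxiliary sample and any randomization. Let $\|\cdot\|_1$ be its $L_1$ norm. The likelihood is $p(u,\omega)=\prod_{i=1}^n(1+M_i\nu_i)$, a polynomial in $u$.

For complex $u$ with $|u|\le2a$, we have $|\nu|\le1/2$ and $|\mathrm{Im}\,\nu|\le Ca\I(|X_1|\le3h_*)$. The first bound implies $|1+M\nu|\le1+M\,\mathrm{Re}\,\nu+(\mathrm{Im}\,\nu)^2$. Under the base measure, $M$ is a fair sign independent of $\nu$. Since $n\delta^2h_*=1$,
\[
\|p(u,\omega)\|_1\le(1+Ca^2h_*)^n\le C .
\]

(b2.) Write $p(u,\omega)=\sum_kc_k(u)e^{\mathrm ik\omega}$, a finite sum. By (b1), $\|c_k(u)\|_1\le C$ for complex $|u|\le2a$. Cauchy's formula then gives $\|c_k^{(j)}(u)\|_1\le Cj!/a^j\le C(N/a)^j$ for real $|u|\le a$ and $j\le N$. By Leibniz's rule,
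\[
\int\|(\varpi c_k)^{(N)}(u)\|_1\,du\le C\{(2N+2)/a\}^N .
\]
For $k\ne0$, integrating by parts $N$ times therefore yields
\[
\Big\|\int\varpi(u)c_k(u)e^{\mathrm iku/r}\,du\Big\|_1\le C\Big\{\frac{r(2N+2)}{|k|a}\Big\}^N=C(e|k|)^{-N}.
\]
The difference of the two mixture densities is the sum of these integrals with weights $1-(-1)^k$. The term $k=0$ drops out, and the rest sum to at most $Ce^{-N}\le C/n$. This proves (\ref{tv}).

(b3.) Let $I=(-\tau,\tau]$. By the definition of $\mathcal E_n$,
\[
\bar P_y^+(L_n\le y+\tau)\le1-\alpha+\mathcal E_n,\qquad\bar P_y^-(L_n\le y-\tau)\ge1-\alpha-\mathcal E_n .
\]
Combining these with (\ref{tv}) gives
\begin{equation}\label{up}
\bar P_y^+(L_n-y\in I)\le2\mathcal E_n+C/n .
\end{equation}

\medskip
(C.) We now bound the same probability from below, on average over $y$. Fix $u$, and let $p_y$ be the density of $P_y=P^+_{y,u}$. By (\ref{rootn}), there is $c_1>0$ with $P_y(|L_n-y-\tau|\le R/\sqrt n)\ge2c_1$ for all $y,u$ and all large $n$.

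The score $\partial_y\log p_y$ has mean zero and variance at most $4n$, and $|\partial_y^2\log p_y|\le4n$. By Chebyshev's inequality, the event $\mathcal A_y=\{|\partial_y\log p_y|\le2(n/c_1)^{1/2}\}$ has $P_y$-probability at least $1-c_1$. Let $|y|\le1/16$. On $\mathcal A_y$, Taylor's theorem gives $p_y\le Cp_{y+z}$ for all $|z|\le(R+1)/\sqrt n$.

Let $\mathcal Z$ be the set of integer multiples $z$ of $2\tau$ with $|z|\le(R+1)/\sqrt n$. Since $\sqrt n\,\tau\to0$, it has at most $C/(\sqrt n\,\tau)$ elements, and the intervals $z+I$ cover $[\tau-R/\sqrt n,\tau+R/\sqrt n]$. Hence
\[
c_1\le\sum_{z\in\mathcal Z}P_y(L_n-y-z\in I,\ \mathcal A_y)\le C\sum_{z\in\mathcal Z}P_{y+z}\{L_n-(y+z)\in I\}.
\]
Integrate over $|y|\le1/16$, change variables in each term, and average over $u\sim\varpi$. This gives
\[
\int_{-1/8}^{1/8}\bar P_y^+(L_n-y\in I)\,dy\ge c\sqrt n\,\tau .
\]
Comparing with (\ref{up}), we obtain $\mathcal E_n\ge c\,n^{-\kappa(s)}\ell^{-s}-C/n$. The last term is negligible because $\kappa(s)\le7/10$. $\square$

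\end{document}
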